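\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,parskip,geometry}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\de}{\downarrow}
\newcommand{\zj}{\emptyset'}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{Oracles for behaviorally correct learning\\ of all computable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
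\begin{document}
\maketitle

\begin{abstract}
By a theorem of Adleman and Blum, the oracles that allow explanatory learning of all computable functions are the high ones. The corresponding question for behaviorally correct (BC) learning dates from the early 1990s, when it was answered for computably enumerable oracles. We answer it for two further classes. An oracle below the halting problem BC-learns all computable functions if and only if it is high or computes a diagonally noncomputable function. A Martin-L\"of random oracle does so if and only if it is high or is not 2-random. We then prove that no answer of this kind holds for all oracles: the property is $\bS^0_4$ by definition, and no $\bP^0_4$ class agrees with it on the non-high oracles. In particular, it is not a Boolean combination of highness with properties such as computing a diagonally noncomputable function, a completion of arithmetic, a hyperimmune set, a random real or a generic real.
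\end{abstract}

\section{Introduction}
This article is about the following problem from algorithmic learning theory:
\begin{equation}\label{problem}
\parbox{12cm}{What noncomputable information does a learner need in order to produce, from the successive values of an arbitrary computable function, a sequence of programs almost all of which compute that function?}
\end{equation}
If the sequence has to converge to a single program, this is explanatory (EX) learning in the sense of Gold \cite{Gold}. Adleman and Blum \cite{AB} showed that an oracle $A$ suffices for it exactly when $A$ is \emph{high}, that is, when $A$ computes a function which dominates all computable functions. If the program may keep changing, we have the behaviorally correct (BC) learning of B\=arzdi\c{n}\v{s} \cite{Bar} and Case and Smith \cite{CS}.

We work with \emph{reals}, meaning infinite binary sequences. Nothing is lost by this, since a function $f$ can be coded as $0^{f(0)}10^{f(1)}1\cdots$. A \emph{learner} is a function $\LL:2^{<\omega}\to\Nat$.

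\begin{defi}[Omniscient oracles]
A learner $\LL$ \emph{BC-succeeds} on a real $X$ if $\LL(X\restr_n)$ is an index of $X$ for almost all $n$. An oracle is \emph{omniscient} if it computes a learner which BC-succeeds on every computable real.
\end{defi}

The programs that the learner outputs have no access to the oracle.

High oracles are omniscient, and among the computably enumerable (c.e.) oracles there are no others \cite{Cholak,Fortnow,KS}. Cholak et al.\ \cite{Cholak} suggested that this might be true of all oracles, but Fortnow et al.\ \cite{Fortnow} found a low omniscient oracle and left the characterization open. It is also known from the theory of probabilistic inference that the omniscient oracles have measure zero; see \cite{Pitt,CM}. Barmpalias and Stephan \cite{BS}, after extending the Adleman--Blum theorem to the learning of probability measures, pointed out that a concrete characterization of the omniscient oracles was still missing.

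Our first result gives one for a class that contains all $\Delta^0_2$ oracles. A function $g$ is \emph{diagonally noncomputable} (DNC) \emph{relative to} $B$ if $g(n)\neq\Phi^B_n(n)$ for all $n$. We omit $B$ when it is empty.

\begin{thm}\label{thm:dnc}
Every omniscient oracle is high or computes a DNC function. The converse holds for every oracle that computes no function which is DNC relative to $\zj$. In particular, an oracle $A\leq_T\zj$ is omniscient if and only if it is high or computes a DNC function.
\end{thm}

A c.e.\ set that computes a DNC function is complete, by Arslanov's criterion, so this contains the known result on c.e.\ oracles. Our second result deals with Martin-L\"of random oracles. Here a real is \emph{2-random for} $\mu$ if it is $\mu$-random relative to $\zj$.

\begin{thm}\label{thm:random}
Let $\mu$ be a computable probability measure on $2^\omega$. A $\mu$-random oracle is omniscient if and only if it is high or is not 2-random for $\mu$. Moreover, an oracle which is computable from a real that is 2-random for $\mu$ is omniscient if and only if it is high.
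\end{thm}

The learners for both theorems come from a single criterion. Write $K$ for prefix-free Kolmogorov complexity. It suffices for an oracle to know lower bounds for $K$ that fail for $K^{\zj}$.

\begin{thm}\label{thm:criterion}
Suppose that there is an $A$-c.e.\ set $T$ of pairs $(y,n)$ such that $K(y)\geq n$ for all $(y,n)\in T$, while $n-K^{\zj}(y)$ has no upper bound on $T$. Then $A$ is omniscient.
\end{thm}

These results suggest looking for a general answer to \eqref{problem} of the form `high or $P$', for some familiar property $P$. Our main theorem rules this out. The classes $\bS^0_n,\bP^0_n,\bD^0_n$ are those of the Borel hierarchy, so arbitrary parameters are allowed.

\begin{thm}\label{thm:main}
The class of omniscient oracles is $\bS^0_4$, and no $\bP^0_4$ class agrees with it on the non-high oracles.
\end{thm}

To see what this excludes, note that for any $\bS^0_3$ class $\CC\subseteq\Nat^\omega$, the oracles that compute a member of $\CC$ form a $\bS^0_3$ class. This covers computing a DNC function (with or without a bound), a completion of Peano arithmetic, a hyperimmune set, an $n$-random real or an $n$-generic real, each relative to any fixed oracle. It also covers the hypothesis of Theorem \ref{thm:criterion}. Boolean combinations of $\bS^0_3$ classes are $\bP^0_4$. Hence \emph{omniscience is not a Boolean combination of highness and such properties}.

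We prove Theorems \ref{thm:dnc}--\ref{thm:criterion} in Section \ref{sec:easy} and Theorem \ref{thm:main} in Section \ref{sec:hard}. Section \ref{sec:end} discusses further consequences and what remains open.

\section{Background and the shorter proofs}\label{sec:easy}
Let $(\varphi_e)$ be a standard numbering of the partial computable binary sequences, so that each $\varphi_e$ is a finite string or a real. We write $\varphi_e[s]$ for the string produced in $s$ steps and assume $|\varphi_e[s]|\leq s$. The cylinder above a string $\sigma$ is $[\sigma]$, and $(\zj_s)$ is a computable enumeration of $\zj$ with $\zj_0=\emptyset$.

We use two standard facts about a computable measure $\mu$, also relative to $\zj$; see \cite{DH} for background. First, $X$ is $\mu$-random if and only if $K(X\restr_n)\geq-\log\mu([X\restr_n])-O(1)$. Second, a $\mu$-random real lies in only finitely many members of any uniformly $\Sigma^0_1$ sequence of classes whose $\mu$-measures have a finite sum.

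\subsection{Learners and sets of predictions}
It is convenient to replace a learner by the set of guesses that it makes.

\begin{defi}[Predictions]
A \emph{prediction} is a pair $(\sigma,e)$ of a string and an index. It is \emph{right for} a real $X$ if $\sigma\prec X$ and $\varphi_e=X$. It \emph{errs on $X$ at $x$} if
\[
\sigma\prec X,\qquad x\geq|\sigma|,\qquad \varphi_e\restr_x=X\restr_x\qquad\text{and}\qquad \varphi_e(x)\de\neq X(x).
\]
A set $S$ of predictions errs on $X$ at $x$ if one of its members does. We call $S$ \emph{adequate} if, for every computable $X$, it contains a prediction that is right for $X$ and errs on $X$ at only finitely many $x$.
\end{defi}

Erring at $x$ is a c.e.\ property of the prediction and $X\restr_{x+1}$, so we also apply it to strings longer than $x$. A prediction errs on a given real at no more than one position. We will often use the following observation:
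\begin{equation}\label{flip}
\parbox{12cm}{if a prediction is right for $\rho0^\omega$, then for all large $j$ it errs on $\rho0^j1$ at position $|\rho|+j$.}
\end{equation}

\begin{lem}[Normal form]\label{lem:normal}
An oracle $A$ is omniscient if and only if some adequate set of predictions is $A$-c.e.
\end{lem}
\begin{proof}
If $\LL$ BC-succeeds on all computable reals, then $\{(\sigma,\LL(\sigma))\mid\sigma\in2^{<\omega}\}$ is adequate.

The converse is the usual amalgamation of programs (see \cite{CS}). Let $S$ be adequate, with an $A$-computable enumeration $(S_n)$ by finite sets. For $\tau$ of length $n$, let $\LL(\tau)$ be the following program, in which $S_n$ is stored as a table. It first outputs $\tau$. Whenever its output so far is $\rho$, it searches for $(\sigma,e)\in S_n$ such that $\sigma\preceq\tau$ and $\varphi_e$ properly extends $\rho$, and appends $\varphi_e(|\rho|)$.

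Let $X$ be computable. For large $n$, the set $S$ errs on $X$ at no $x\geq n$, and $S_n$ contains a right prediction $(\sigma,e)$ for $X$ with $|\sigma|\leq n$. By induction, every search made by $\LL(X\restr_n)$ terminates and returns the next bit of $X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}
The stage at which $\varphi_e$ first contradicts a fixed computable real has complexity $O(\log e)$. So we let $\varphi_e$ make predictions only during an interval of stages that are all known to be more complex than that. A pair in $T$ provides such an interval for as long as its string appears to have a short description relative to $\zj$. This is reminiscent of Ku\v{c}era's solution to Post's problem \cite{Kucera}, and it uses the easy half of the relation between $K^{\zj}$ and complexity conditional on a large stage \cite{BMSV}.

Let $U$ be the universal prefix-free oracle machine. We define an $A$-c.e.\ set $S$. Suppose that we find numbers $e,k$, a string $p$ and a pair $(y,n)\in T$ such that
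\[
U^{\zj_k}(p)\de=y\qquad\text{and}\qquad n\geq|p|+e.
\]
Let $u$ be the use of this computation. Let $t\leq\infty$ be the first stage after $k$ with $\zj_t\restr_u\neq\zj_k\restr_u$. From $e,k,u$ compute an index $e'$ with $\varphi_{e'}=\bigcup_{s<t}\varphi_e[s]$, and enumerate $(\sigma,e')$ into $S$ for every $\sigma$ of length $k$. By Lemma \ref{lem:normal} it suffices to show that $S$ is adequate, so fix a computable $X$.

Let $\varphi_e=X$. By hypothesis there are $(y,n)\in T$ and $p$ with $U^{\zj}(p)=y$ and $n\geq|p|+e$. For large $k$ these data give $t=\infty$. Hence $S$ contains a right prediction for $X$.

For an arbitrary $e$, let $s(e)$ be the least $s$, if any, such that $\varphi_e[s]$ is not a prefix of $X$. This function is partial computable, so $K(s(e))\leq2\log(e+2)+O(1)$ on its domain. Suppose that a prediction enumerated for $e,k,p,y,n$ errs on $X$ at $x$. Then $k\leq x<s(e)<t$, and so $U^{\zj_{s(e)}}(p)=y$. Thus a description of $s(e)$ followed by $p$ describes $y$, and
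\[
|p|+e\ \leq\ n\ \leq\ K(y)\ \leq\ |p|+2\log(e+2)+O(1),
\]
with a constant that depends only on $X$. This leaves finitely many possibilities for $e$. Since $x$ is the first position where $\varphi_e$ contradicts $X$, it leaves finitely many for $x$. \qed

\subsection{Proof of Theorem \ref{thm:dnc}}
We use the following result: if the computable reals are covered by a uniformly $\Pi^0_1(A)$ sequence of nowhere dense classes, then $A$ is high or computes a DNC function. It combines a theorem of Rupprecht \cite{Rup} (see \cite[Theorem 4.2]{BBNN}) with \cite[Theorem 5.1]{KMS}.

Let $S$ be adequate and $A$-c.e., and let $\CC_m$ be the class of reals on which $S$ errs at no $x\geq m$. These classes are uniformly $\Pi^0_1(A)$ and cover the computable reals. They are nowhere dense by \eqref{flip}. This proves the first clause.

For the converse, high oracles are omniscient by \cite{AB}. So suppose that $A$ computes a DNC function, but none that is DNC relative to $\zj$. By \cite{KMS}, the first assumption means that $A$ computes a sequence of strings $(y_n)$ with $K(y_n)\geq n$ for all $n$. Identify strings with numbers. We have $y_n=\Phi^{\zj}_n(n)$ for infinitely many $n$, since otherwise a finite modification of $n\mapsto y_n$ would be DNC relative to $\zj$. For these $n$ we have $K^{\zj}(y_n)\leq2\log(n+2)+O(1)$. So Theorem \ref{thm:criterion} applies to $T=\{(y_n,n)\mid n\in\Nat\}$. \qed

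\subsection{Proof of Theorem \ref{thm:random}}
Suppose that $A$ is $\mu$-random but not 2-random for $\mu$. Then $A$ computes integers $m_n$ within distance 1 of $-\log\mu([A\restr_n])$. For a suitable constant $c$, Theorem \ref{thm:criterion} applies to $T=\{(A\restr_n,m_n-c)\mid n\in\Nat\}$, so $A$ is omniscient.

It remains to show that if $R$ is 2-random for $\mu$ and $A\leq_TR$ is omniscient, then $A$ is high. The next lemma is due to Bienvenu, Muchnik, Shen and Vereshchagin \cite[Theorem 3.1]{BMSV}. They state it for the uniform measure, so we recall their proof.

\begin{lem}[Covering a lower limit]\label{lem:cover}
Let $\delta$ be rational and let $(V_j)$ be uniformly $\Sigma^0_1$ classes with $\mu(V_j)\leq\delta$. Uniformly in these data, there is a $\Sigma^0_1(\zj)$ class of $\mu$-measure at most $\delta$ which contains every cylinder that is contained in almost all $V_j$.
\end{lem}
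\begin{proof}
Go through all pairs $(\eta,k)$. Add $[\eta]$ to the current $V_j$ for all $j\geq k$, provided that all the measures remain at most $\delta$; the oracle $\zj$ can decide this. Take the union of the cylinders that are added. Any finitely many of them lie in a single enlarged $V_j$, which gives the bound. If $[\eta]\subseteq V_j$ for all $j\geq k$, then the pair $(\eta,k)$ changes nothing and is accepted.
\end{proof}

Let $S$ be adequate and $A$-c.e. Then $S=S^R$ for some c.e.\ operator $Y\mapsto S^Y$. For strings $\sigma\preceq\tau$ put
\[
V(\sigma,\tau)=\{Y\mid S^Y\text{ errs on $\tau$ at some }x\geq|\sigma|\}.
\]
These classes are uniformly $\Sigma^0_1$, and they grow when $\tau$ is extended.

Fix $\sigma$ and let $\epsilon=4^{-|\sigma|}$. Put $\tau_0(\sigma)=\sigma$ and $B_0=\emptyset$. Given $\tau_a(\sigma)$, search effectively for a string $\tau_{a+1}(\sigma)\succeq\tau_a(\sigma)$ and a clopen set $B_{a+1}\subseteq V(\sigma,\tau_{a+1}(\sigma))$ with $\mu(B_{a+1})>(a+1)\epsilon$. There is a last $a$ for which $\tau_a(\sigma)$ is defined, and $\zj$ can find it. For this $a$ write $\tau=\tau_a(\sigma)$ and $B_\sigma=B_a$. Then $\mu(B_\sigma)\geq a\epsilon$, while each of the classes $V_j=V(\sigma,\tau0^j1)$ has measure at most $(a+1)\epsilon$.

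Let $C_\sigma$ be the class given by Lemma \ref{lem:cover} for these $V_j$. It contains $B_\sigma$. It also contains $R$, by \eqref{flip}, because a finite prefix of $R$ enumerates a right prediction for $\tau0^\omega$. The classes $C_\sigma-B_\sigma$ are uniformly $\Sigma^0_1(\zj)$ and have measure at most $4^{-|\sigma|}$, so $R$ lies in only finitely many of them. Hence $R\in B_\sigma$ for almost all $\sigma$, and there is $n_0$ such that
\begin{equation}\label{caught}
\parbox{12cm}{for each $\sigma$ with $|\sigma|\geq n_0$, the set $S$ errs on one of the strings $\tau_a(\sigma)$ at some $x\geq|\sigma|$.}
\end{equation}

For $n\geq n_0$ let $w(n)$ be the least $s$ such that, for every $\sigma$ with $n_0\leq|\sigma|\leq n$, a witness $\tau_a(\sigma)$ for \eqref{caught} of length at most $s$ is found within $s$ steps, and the error is seen within $s$ steps of the $A$-enumeration of $S$. Then $w\leq_TA$ is nondecreasing and $w(n)>n$.

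Suppose that $A$ is not high. Choose an increasing computable $h$ with $h(n)>n$ for all $n$ and $h(n)\geq w(w(n))$ for infinitely many $n$. Put $n_{i+1}=h(n_i)$. We claim that $w(n_i)\leq n_{i+1}$ for infinitely many $i$. Otherwise, for all large $i$ and all $n\in[n_i,n_{i+1})$ we would have
\[
w(w(n))\geq w(n_{i+1})>n_{i+2}>h(n),
\]
contrary to the choice of $h$.

Define a computable real $X$ as follows. Let $X\restr_{n_0}=0^{n_0}$. To obtain $X\restr_{n_{i+1}}$, take the last string $\tau_a(X\restr_{n_i})$ of length at most $n_{i+1}$ that is found within $n_{i+1}$ steps, and pad it with zeros. Whenever $w(n_i)\leq n_{i+1}$, the set $S$ errs on $X$ at some $x\geq n_i$. This contradicts the adequacy of $S$. \qed

\section{Proof of Theorem \ref{thm:main} (harder)}\label{sec:hard}
For a fixed Turing functional and a fixed computable real $X$, the oracles with which the functional gives only finitely many incorrect indices along $X$ form a $\bS^0_2$ class. Intersecting over all $X$, requiring totality, and taking the union over all functionals, we see that omniscience is $\bS^0_4$. The same count shows that highness is $\bS^0_4$.

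Suppose that a $\bP^0_4$ class agrees with omniscience on the non-high oracles. Then the non-high omniscient oracles and the non-omniscient oracles form two disjoint $\bP^0_4$ classes. Any two such classes are separated by a $\bD^0_4$ class \cite[Theorem 22.16]{Kechris}. Since the map from a function to its graph is continuous and preserves degrees, it suffices to prove that
\begin{equation}\label{goal}
\parbox{12cm}{no $\bD^0_4$ subset of $\Nat^\omega$ contains all of the non-high omniscient functions and none of the non-omniscient ones.}
\end{equation}

We build a sequence of predictions by forcing. A condition consists of finitely many predictions and a promise to make no further errors on finitely many reals. These reals are drawn from a $\Pi^0_1$ class, which we call the frame. The generic sequence is never high. It is omniscient if the frame contains a cylinder, and it is not omniscient if the frame has only finitely many computable members. We arrange that each condition for one kind of frame is also a condition for the other kind. Then a $\bP^0_2$ property that can be forced in one kind of frame can be forced in both, and \eqref{goal} follows from the structure of $\bD^0_4$ sets.

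\subsection{Frames and conditions}
The $m$th \emph{column} is the cylinder $I_m=[1^m0]$. A \emph{statement} is a triple $(\sigma,e,c)$, where $e,c\in\Nat$ and $\sigma$ extends $1^m0$ for some $m$. We call $m$ the column of the statement. The statement stands for the prediction $(\sigma,e')$, where $e'$ is computed from $e,c$ so that
\[
\varphi_{e'}=\bigcup\{\varphi_e[s]\mid c\notin\zj_s\}.
\]
We say that a statement is right, or errs, when this prediction does. If $c\notin\zj$ then $\varphi_{e'}=\varphi_e$. If $c\in\zj$ we call the statement \emph{expired}. An expired statement errs on a clopen set of reals, and we can compute this set once $c$ has entered $\zj$.

\begin{defi}[Safe statements]
Let $F$ be a finite set of reals and $N$ a finite set of numbers. The set $\Safe(F,N)$ consists of the statements $(\sigma,e,c)$ whose column is not in $N$ and for which
\begin{enumerate}[\hspace{0.5cm}(i)]
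\item $\sigma$ is not a prefix of any member of $F$; or
\item the statement is expired and errs on no member of $F$.
\end{enumerate}
\end{defi}

A statement in $\Safe(F,N)$ errs on no member of $F$, and $\Safe(F,N)$ shrinks as $F$ and $N$ grow. We also use a tuple $\bar X=(X_1,\dots,X_r)$ in place of the set of its entries. Note that
\begin{equation}\label{open}
\parbox{12cm}{$\Safe(\bar X,N)$ is c.e.\ in $\bar X$, uniformly in $r$, $\bar X$ and $N$. In particular, membership of a given statement is an open property of $\bar X$.}
\end{equation}
A \emph{stem} is a finite sequence of statements. An \emph{$(F,N)$-extension} of a stem is obtained by appending finitely many (possibly no) members of $\Safe(F,N)$. We code statements bijectively by numbers, so that infinite sequences of statements are the members of $\Nat^\omega$.

Call a $\Pi^0_1$ class of reals \emph{lean} if it has only finitely many computable members. Call a real \emph{tame} if it belongs to a lean class. Computable reals are tame. We have:
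\begin{equation}\label{tame}
\parbox{12cm}{a finite set $F$ of tame members of a $\Pi^0_1$ class $\QQ$ is contained in a lean class $\PP\subseteq\QQ$ whose computable members all lie in $F$.}
\end{equation}
Indeed, cover each computable member of $F$ by its singleton. Cover each noncomputable member by a lean class, intersected with $\QQ$ and with a cylinder small enough to exclude the computable members of that class.

\begin{defi}[Frames]
A \emph{frame} is a nonempty $\Pi^0_1$ class $\QQ$ which is contained in finitely many columns and is either lean, or of the form $\PP\cup I_m$ with $\PP$ lean and disjoint from $I_m$. In the second case it is called \emph{rich}. We write $\col(\QQ)=\{k\mid I_k\cap\QQ\neq\emptyset\}$.
\end{defi}

\begin{defi}[Conditions]
Given a frame $\QQ$, a \emph{$\QQ$-condition} is a triple $(\alpha,F,N)$ such that
\begin{itemize}
\item $F$ is a nonempty finite set of tame members of $\QQ$;
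\item $N$ is a finite set of numbers disjoint from $\col(\QQ)$;
\item $\alpha$ is a stem which contains a right statement for each computable member of $F$.
\end{itemize}
We write $(\alpha',F',N')\leq(\alpha,F,N)$ if $F'\supseteq F$, $N'\supseteq N$ and $\alpha'$ is an $(F,N)$-extension of $\alpha$.
\end{defi}

A \emph{$\QQ$-generic} sequence is the union $G\in\Nat^\omega$ of the stems in a descending sequence of $\QQ$-conditions that meets a suitable countable family of dense sets. The proofs below specify these sets. Stems can always be lengthened, since all statements in columns outside $N\cup\col(\QQ)$ are safe.

If $Z\in\QQ-F$ is computable, then every statement $(\sigma,e,c)$ with $\sigma$ a long enough prefix of $Z$ is in $\Safe(F,N)$ by clause (i). We can append one that is right for $Z$ and then add $Z$ to $F$. Hence
\begin{equation}\label{add}
\text{for each computable $Z\in\QQ$, the conditions with $Z\in F$ are dense.}
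\end{equation}

\begin{lem}[Rich frames]\label{lem:rich}
If $\QQ$ is rich, then every $\QQ$-generic $G$ is omniscient.
\end{lem}
\begin{proof}
Let $I_m\subseteq\QQ$. By \eqref{add}, for each computable $Z\in I_m$, some entry of $G$ is right for $Z$ and only finitely many entries err on $Z$. Take the predictions in column $m$ that occur in $G$, and delete the prefix $1^m0$ from their strings and from the outputs of their programs. A program whose output does not begin with $1^m0$ now outputs nothing. The result is an adequate $G$-c.e.\ set, so Lemma \ref{lem:normal} applies.
\end{proof}

\subsection{Two compactness lemmas}
Fix a frame $\QQ$. In this subsection and the next, $r$ ranges over positive integers and $N,N_0,N_1$ range over finite sets disjoint from $\col(\QQ)$.

\begin{defi}[Sure stems]
Let $D$ be a c.e.\ set of stems. A stem $\alpha$ is \emph{$(r,N)$-sure for $D$} if for every $\bar X\in\QQ^r$ it has an $(\bar X,N)$-extension in $D$.
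\end{defi}

The entries of $\bar X$ need not be tame here. By \eqref{open} and the compactness of $\QQ^r$, if $\alpha$ is sure then finitely many extensions serve all $\bar X$. For the same reason, being sure is a $\Sigma^0_1$ property of $\alpha$, $r$, $N$ and an index of $D$.

\begin{lem}[Avoiding a c.e.\ set]\label{lem:avoid}
Let $p=(\alpha,F,N)$ be a condition, and suppose that $\alpha$ is not $(r,N_1)$-sure for $D$. Then there is $p'\leq p$ such that no condition below $p'$ has its stem in $D$.
\end{lem}
\begin{proof}
Consider the pairs $(\bar X,W)$ such that $\bar X\in\QQ^r$, $W$ is a set of statements containing $\Safe(\bar X,N_1)$, and no stem obtained from $\alpha$ by appending members of $W$ is in $D$. They form a $\Pi^0_1$ class by \eqref{open}, and it is nonempty by hypothesis.

For $i=1,\dots,r$ in turn, if the current class has a member in which $X_i$ is computable, restrict it to the members with that same $X_i$. The projection of the final class to each coordinate $i$ is a $\Pi^0_1$ class, which is either a singleton or without computable members. So all the $X_i$ occurring in it are tame. By the low basis theorem, it has a member $(\bar X,W)$ in which $W$ is low.

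Before adding $\bar X$ to $F$, we need right statements for its computable entries. Let $Z=\varphi_e$ be such an entry with $Z\notin F$. Choose $\sigma\prec Z$ so long that it determines the column of $Z$ and is a prefix of no other member of $F\cup\bar X$. For every $c\in\zj$, the statement $(\sigma,e,c)$ is expired and errs on no entry of $\bar X$, so it is in $W$. Thus
\[
\zj\subseteq\{c\mid(\sigma,e,c)\in W\}.
\]
The set on the right is low, so the inclusion is proper. Hence $(\sigma,e,c)\in W$ for some $c\notin\zj$. This statement is right for $Z$, and it is in $\Safe(F,N)$ by clause (i).

Let $\alpha'$ be $\alpha$ followed by one such statement for each $Z$, and put $p'=(\alpha',F\cup\bar X,N\cup N_1)$. This is a condition below $p$. The stem of any condition below $p'$ is obtained from $\alpha$ by appending members of $W$, so it is not in $D$.
\end{proof}

In the opposite case we want to build a single computable object that works against all future conditions. The obstacle is that the possible future stems depend on the reals in $F$, so we cannot enumerate them. We therefore guess initial segments of these reals, and afterwards add a limit point of our guesses to $F$.

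\begin{lem}[A computable witness]\label{lem:witness}
Let $\Gamma$ be $\{0,1\}$ or $\Nat$. For $n\in\Nat$ and $\rho\in\Gamma^{<\omega}$ let $D(n,\rho)$ be uniformly c.e.\ sets of stems, such that $D(n,\rho)\subseteq D(n',\rho')$ whenever $n'\leq n$ and $\rho\preceq\rho'$. Let $p=(\alpha_0,F_0,N_0)$ be a condition and suppose that
\begin{equation}\label{hyp}
\parbox{12cm}{for every $(F_0,N_0)$-extension $\alpha$ of $\alpha_0$ and all $r,N,n,\rho$, there is $\rho'\succeq\rho$ such that $\alpha$ is $(r,N)$-sure for $D(n,\rho')$.}
\end{equation}
Then there are a computable $Z\in\Gamma^\omega$ and a condition $p'\leq p$ such that, for each $k$, the conditions with stem in $\bigcup_\ell D(k,Z\restr_\ell)$ are dense below $p'$.
\end{lem}
\begin{proof}
Let $r_0=|F_0|$. Take $\PP\supseteq F_0$ as in \eqref{tame}, and a computable binary tree $T$ whose set of paths is $\PP$. By \eqref{open}, fix a machine which enumerates $\Safe(\bar X,N_0)$ from any $r_0$-tuple $\bar X$. For an $r_0$-tuple $\bar\eta$ of strings, let $W_n(\bar\eta)$ be the finite set that this machine enumerates in $n$ steps with oracle $\bar\eta$. Put $M_n=\{0,\dots,n\}-\col(\QQ)$.

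Let $\rho_0$ be empty. At step $n\geq1$, search for an $r_0$-tuple $\bar\eta_n$ of strings of length $n$ in $T$ and a proper extension $\rho_n$ of $\rho_{n-1}$ such that
\begin{equation}\label{step}
\parbox{12cm}{every stem obtained from $\alpha_0$ by appending at most $n$ entries from $W_n(\bar\eta_n)$ is $(n,M_n)$-sure for $D(n,\rho_n)$.}
\end{equation}
This is a $\Sigma^0_1$ requirement. To see that it can be met, let $\bar\eta_n$ consist of the prefixes of length $n$ of the members of $F_0$. Then the finitely many stems in \eqref{step} are $(F_0,N_0)$-extensions of $\alpha_0$, and we can apply \eqref{hyp} to them one after another, since extending $\rho$ preserves sureness. So every search terminates and $Z=\bigcup_n\rho_n$ is computable.

By compactness there is $\bar X\in\PP^{r_0}$ such that each tuple of prefixes of $\bar X$ is extended by $\bar\eta_n$ for infinitely many $n$. The entries of $\bar X$ are tame, and the computable ones lie in $F_0$. Hence $p'=(\alpha_0,F_0\cup\bar X,N_0)$ is a condition below $p$.

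Let $k$ and $(\alpha,F,N)\leq p'$ be given. The entries of $\alpha$ after $\alpha_0$ are in $\Safe(\bar X,N_0)$, so they all lie in $W_n(\bar\eta_n)$ for infinitely many $n$. Choose such an $n$ with $n\geq k,|\alpha|,|F|$ and $N\subseteq M_n$. Apply \eqref{step} to $\alpha$ and to an $n$-tuple that lists $F$, with repetitions. We obtain an $(F,M_n)$-extension $\beta$ of $\alpha$ in $D(n,\rho_n)\subseteq D(k,\rho_n)$. Then $(\beta,F,N)\leq(\alpha,F,N)$ is as required.
\end{proof}

\subsection{What the generic sequences cannot compute}

\begin{lem}[Failure of domination]\label{lem:nonhigh}
For every frame $\QQ$, no $\QQ$-generic $G$ is high.
\end{lem}
\begin{proof}
Given a Turing functional $\Phi$ and a condition $p=(\alpha_0,F_0,N_0)$, we find an extension of $p$ which forces that $\Phi^G$ is partial or fails to dominate some computable function. Let $E_x=\{\beta\mid\Phi^\beta(x)\de\}$.

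Suppose that for some $r,N,x$, some $(F_0,N_0)$-extension $\alpha$ of $\alpha_0$ is not $(r,N)$-sure for $E_x$. Then Lemma \ref{lem:avoid}, applied to $(\alpha,F_0,N_0)$, gives a condition which forces $\Phi^G(x)$ to diverge.

Otherwise let $\Gamma=\Nat$ and
\[
D(n,\rho)=\{\beta\mid\Phi^\beta(x)\de<\rho(x)\text{ for some $x$ with }n\leq x<|\rho|\}.
\]
To check \eqref{hyp}, take $\alpha,r,N,n,\rho$ and pick $x\geq n,|\rho|$. Finitely many stems $\beta$ witness that $\alpha$ is $(r,N)$-sure for $E_x$. Any $\rho'\succeq\rho$ with $\rho'(x)$ larger than all the corresponding values $\Phi^\beta(x)$ will do. So Lemma \ref{lem:witness} gives a computable function $Z$ and an extension of $p$ which forces $\Phi^G(x)<Z(x)$ for infinitely many $x$.
\end{proof}

\begin{lem}[Lean frames]\label{lem:lean}
If $\QQ$ is lean, then no $\QQ$-generic $G$ is omniscient.
\end{lem}
\begin{proof}
By Lemma \ref{lem:normal} it suffices, given a c.e.\ operator $G\mapsto S^G$ and a condition $p=(\alpha_0,F_0,N_0)$, to find an extension of $p$ which forces that $S^G$ is not adequate. Since $\QQ$ is lean, by \eqref{add} we may assume that $F_0$ contains all computable members of $\QQ$. Let $\Gamma=\{0,1\}$ and
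\[
D(n,\rho)=\{\beta\mid S^\beta\text{ errs on $\rho$ at some }x\geq n\}.
\]
If \eqref{hyp} holds, then Lemma \ref{lem:witness} gives a computable real $Z$ and an extension of $p$ which forces that $S^G$ errs on $Z$ at infinitely many positions.

Otherwise fix $\alpha,r,N,n,\rho$ for which \eqref{hyp} fails. For each $j$ choose $\bar X^j\in\QQ^r$ such that $\alpha$ has no $(\bar X^j,N)$-extension in $D(n,\rho0^j1)$. Let $\bar X\in\QQ^r$ be the limit of a subsequence of $(\bar X^j)$. All members of $\QQ$ are tame, and the computable ones are in $F_0$. Hence $p'=(\alpha,F_0\cup\bar X,N_0\cup N)$ is a condition below $p$.

We claim that $p'$ forces that $S^G$ has no right prediction for $\rho0^\omega$. Suppose that $S^\beta$ has one, where $\beta$ is the stem of a condition below $p'$. By \eqref{flip} we have $\beta\in D(n,\rho0^j1)$ for almost all $j$. But $\beta$ is an $(\bar X,N)$-extension of $\alpha$, so by \eqref{open} it is an $(\bar X^j,N)$-extension of $\alpha$ for infinitely many $j$. This contradicts the choice of the $\bar X^j$.
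\end{proof}

\subsection{Changing the frame}
Let $\HH=\bigcap_nO_n$ be a $\bP^0_2$ subset of $\Nat^\omega$, with the open sets $O_n$ fixed. Say that a $\QQ$-condition $p$ \emph{secures $\HH$ in $\QQ$} if, for every $\QQ$-condition $(\alpha,F,N)\leq p$ and every $n$, there is an $(F,N)$-extension $\beta$ of $\alpha$ with $[\beta]\subseteq O_n$.

If $p$ secures $\HH$, then the $\QQ$-generic sequences built below $p$ lie in $\HH$. If it does not, then below some extension of $p$ they all lie outside $\HH$. So if no condition secures $\HH$ in $\QQ$, then the $\QQ$-generic sequences lie outside $\HH$.

\begin{lem}[Transfer between frames]\label{lem:transfer}
If $\HH$ is secured by a condition in some frame, then it is secured by a condition in a lean frame and by a condition in a rich frame.
\end{lem}
\begin{proof}
Let $p=(\alpha_0,F_0,N_0)$ secure $\HH$ in $\QQ$.

Suppose first that $\QQ=\PP\cup I_m$ is rich. By \eqref{tame} take a lean class $\PP_0$ with $F_0\subseteq\PP_0\subseteq\QQ$, and put $\QQ'=\PP\cup\PP_0\cup\{1^m0^\omega\}$. This is a lean frame contained in $\QQ$, and $\col(\QQ')=\col(\QQ)$. So $p$ is a $\QQ'$-condition, and every $\QQ'$-condition below $p$ is a $\QQ$-condition below $p$. Hence $p$ secures $\HH$ in $\QQ'$.

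Now suppose that $\QQ$ is lean. Choose $m\notin N_0\cup\col(\QQ)$ and put $\QQ'=\QQ\cup I_m$. This is a rich frame and $p$ is a $\QQ'$-condition. Let $(\alpha,F,N)\leq p$ be a $\QQ'$-condition. Then $(\alpha,F\cap\QQ,N\cup\{m\})$ is a $\QQ$-condition below $p$. So for each $n$ there is an $(F\cap\QQ,N\cup\{m\})$-extension $\beta$ of $\alpha$ with $[\beta]\subseteq O_n$. The string of a statement outside column $m$ is not a prefix of any real in $I_m$, so
\[
\Safe(F\cap\QQ,N\cup\{m\})\subseteq\Safe(F,N).
\]
Thus $\beta$ is an $(F,N)$-extension of $\alpha$, and $p$ secures $\HH$ in $\QQ'$.
\end{proof}

We can now prove \eqref{goal}. Let $\CC\subseteq\Nat^\omega$ be $\bD^0_4$. By the Hausdorff--Kuratowski theorem \cite[Theorem 22.27]{Kechris}, there are a countable ordinal $\theta$ and an increasing sequence $(\UU_\xi)_{\xi\leq\theta}$ of $\bS^0_3$ sets, with $\UU_\theta=\Nat^\omega$, such that membership of $G$ in $\CC$ depends only on the least $\xi$ with $G\in\UU_\xi$. Write each $\UU_\xi$ as a countable union of $\bP^0_2$ sets, which we call its pieces. For $\UU_\theta$ use the single piece $\Nat^\omega$, which every condition secures.

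Let $\xi$ be least such that a piece of $\UU_\xi$ is secured by some condition in some frame. By Lemma \ref{lem:transfer}, this piece is secured by a condition in a rich frame and by a condition in a lean frame. Build generic sequences $G_1$ and $G_2$ for these two frames, below the respective conditions. Both lie in $\UU_\xi$. None of the countably many pieces of the sets $\UU_\zeta$ with $\zeta<\xi$ is secured in any frame, so by genericity $G_1$ and $G_2$ lie outside all of them. Therefore
\[
G_1\in\CC\iff G_2\in\CC.
\]
But $G_1$ is omniscient and not high by Lemmas \ref{lem:rich} and \ref{lem:nonhigh}, while $G_2$ is not omniscient by Lemma \ref{lem:lean}. This proves \eqref{goal}, and with it Theorem \ref{thm:main}. \qed

\section{Concluding remarks and open questions}\label{sec:end}
Theorem \ref{thm:criterion} also applies to oracles of PA degree. Such an oracle $A$ computes a function $f\leq K$ with $\sum_y2^{-f(y)}\leq1$, since these functions form a nonempty computably bounded $\Pi^0_1$ class. If $f-K^{\zj}$ is unbounded above, then $A$ is omniscient by Theorem \ref{thm:criterion}. Otherwise $K^A\leq K^{\zj}+O(1)$, so every $A$-random real is 2-random, and this implies that $A$ is high \cite{KHMS}. Thus every PA degree is omniscient. This is close to the existence of low omniscient oracles in \cite{Fortnow}, and we make no claim of priority for it.

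Our learners can also be used on random data. Barmpalias, Fang and Stephan \cite[Theorem 1.6 and Section 3.1]{BFS} give a computable transformation of a learner for reals into a learner for the corresponding members of a computably parametrized, effectively orthogonal family of measures. For example, it follows from Theorem \ref{thm:dnc} that every $\Delta^0_2$ DNC function, even a low one, BC-learns the computable Bernoulli measures whose parameter lies in the middle-third Cantor set. We have not addressed the conjecture in \cite{BS} about the class of all computable measures.

Theorem \ref{thm:main} shows that the necessary condition in Theorem \ref{thm:dnc} is not sufficient in general, and that the sufficient condition in Theorem \ref{thm:criterion} is not necessary, even for non-high oracles. It does not exclude an equivalence with some other property of full $\bS^0_4$ complexity. Lemma \ref{lem:normal} is such an equivalence, but it stays close to the definition, and we do not know whether there is one with a property that has arisen outside learning theory. We also do not know whether omniscience has a simple description among the hyperimmune-free degrees, or whether the first equivalence in Theorem \ref{thm:random} has an analogue for noncomputable measures.

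\noindent\textbf{Note on methods.} The use of compactness and a basis theorem to choose side conditions, as in Lemma \ref{lem:avoid}, follows the cone avoidance arguments of D. Seetapun and T. Slaman (\emph{On the strength of Ramsey's theorem}, Notre Dame J. Formal Logic 36, 1995) and of D. Dzhafarov and C. Jockusch (\emph{Ramsey's theorem and cone avoidance}, J. Symbolic Logic 74, 2009).

\end{document}
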